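# Order of Convergence and Optimal Speedup for Noiseless Parallel Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

How much sooner do $Q+1$ workers locate the maximizer of a fixed function than one worker, when evaluations are exact? We measure progress by the *order per round*: the factor by which the number of correct digits grows while each worker completes one evaluation. On every $d$-dimensional objective in the kernel's Hilbert space with a unique, nondegenerate interior maximizer, Gaussian process batched Thompson sampling (GP-BTS) has order $\Omega((Q/\ln Q)^{1/d})$ for the squared exponential (SE) kernel, and at least $\nu-1-O(1/Q)$ for the Matérn kernel with $\nu>2$. No algorithm can guarantee more than $O((Q/\ln Q)^{1/d})$ and $\nu-1$, respectively. The optimal speedup is therefore logarithmic in $Q$ for SE kernels and bounded for Matérn kernels. In one dimension we find the exact order of GP-BTS for every $Q$.

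## 1 Introduction

GP-BTS gives each free worker the maximizer of a fresh Gaussian process (GP) posterior sample, ignoring the evaluations still in progress (Kandasamy et al., 2018; Chowdhury and Gopalan, 2019). Takeno and Iwazaki (2026) bounded its regret after $T$ queries when the last $Q$ are pending. Up to logarithms, their noiseless simple regret bounds depend only on $T/Q$, so they certify no gain from additional workers.

Those are worst-case bounds, in which the hard objective may change with $T$. A user has one objective and runs the method until it is accurate enough. We therefore treat GP-BTS as an iterative method and ask: **what is its order of convergence, and how does that order depend on the number of workers?**

Our contributions, summarized in Table 1, are the following:

- We prove Lemma 4.1, which shows that a bounded number of uncoordinated posterior samples raises the uncertainty about the gradient at the maximizer to a power above one.
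- We deduce that the simple regret of GP-BTS decays doubly exponentially, with an explicit order in every dimension.
- We prove matching limits for all randomized algorithms. As the target regret tends to zero, GP-BTS needs the optimal number of rounds up to a factor $1+O(1/\ln Q)$ for SE kernels and $1+O(1/Q)$ for Matérn kernels.
- We determine the order of GP-BTS exactly when $d=1$. For one worker and the SE kernel, it is the golden ratio.

**Table 1.** Order per round with $Q+1$ workers ($Q\ge2$ in the SE column).

| | SE | Matérn, $\nu>2$ |
|---|---|---|
| GP-BTS, every objective (Theorem 4.2) | $\ge c_d(Q/\ln Q)^{1/d}$ | $\ge(\nu-1)^{(Q+1)/(Q+C_0)}$ |
| Any algorithm, some objective (Theorem 4.3) | $\le C_d(Q/\ln Q)^{1/d}$ | $\le\nu-1$ |

### 1.1 Related work

**Worst-case noiseless rates.** The minimax simple regret for Matérn kernels is $\Theta(T^{-\nu/d})$ (Bull, 2011), and GP-UCB nearly attains it (Iwazaki, 2025). Wang et al. (2026) proved $O(T^{-\nu/d}\sqrt{\ln T})$ for sequential Thompson sampling, including the grid-free version studied here. These bounds are uniform over objectives. Ours are much faster, but asymptotic for each objective.

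**Rates at a nondegenerate maximizer.** De Freitas et al. (2012) obtained regret $\exp(-cT/(\ln T)^{d/4})$ with a branch-and-bound method. Kawaguchi et al. (2015) obtained exponential convergence with a partitioning method. Both rates correspond to order one.

**Parallel GP bandits.** Under noise, several guarantees per evaluation are essentially unaffected by $Q$, which suggests linear speedup (Desautels et al., 2014; Kandasamy et al., 2018; Sugiura et al., 2026). Our results rule out linear speedup for exact evaluations at high accuracy.

**Orders of iterative methods.** Orders of univariate interpolation methods are classical (Traub, 1964; Brent et al., 1973). The golden ratio is the limiting order of line search by polynomial interpolation (Tamir, 1976), and logarithmic speedup is known for parallel univariate root finding (Miranker, 1969; Winograd, 1972). These are the closest precedents. They concern local schemes with deliberately placed points, whereas GP-BTS is global and multivariate and does not control the geometry of its queries.

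## 2 Preliminaries

### 2.1 Problem statement

We maximize $f$ over $\mathcal X=[-\frac12,\frac12]^d$. An algorithm has *delay* $Q\ge0$ if its query $x_t$ is a measurable function of a random seed and $f(x_1),\dots,f(x_{t-Q-1})$. This models $Q+1$ asynchronous workers. A *round* consists of $Q+1$ iterations.

**Regret and order.** Let $r_T=f(x^*)-\max_{t\le T}f(x_t)$, where $x^*$ maximizes $f$. The lower and upper orders per evaluation are
$$\underline\rho=\liminf_{T\to\infty}\big(\ln(e+1/r_T)\big)^{1/T},\qquad \overline\rho=\limsup_{T\to\infty}\big(\ln(e+1/r_T)\big)^{1/T}.$$
The orders per round are $\underline\kappa=\underline\rho^{\,Q+1}$ and $\overline\kappa=\overline\rho^{\,Q+1}$. An algorithm with order $\kappa>1$ per round reaches regret $r$ in $(1+o(1))\ln\ln(1/r)/\ln\kappa$ rounds. Speedup is thus a ratio of values of $\ln\kappa$.

### 2.2 Gaussian process regression model

The kernel $k$ is either Matérn with smoothness $\nu>2$, or SE, $k(x,x')=\exp(-|x-x'|^2/(2\ell^2))$. For the SE kernel we set $\nu=\infty$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathcal X$, and let
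$$V_n=\{h\in\mathcal H:h(x_1)=\dots=h(x_n)=0\},$$
with $V_n=\mathcal H$ for $n\le0$. Write $\mathcal B_n$ for the unit ball of $V_n$.

Let $\mu_n$, $k_n$ and $\sigma_n$ be the posterior mean, covariance and standard deviation after $n$ exact observations. Then $k_n$ is the reproducing kernel of $V_n$, the residual $f-\mu_n$ is the projection of $f$ onto $V_n$, and $\sigma_n(x)=\sup_{h\in\mathcal B_n}|h(x)|$ (Kanagawa et al., 2018).

### 2.3 Regularity assumption

**Assumption 2.1.** The objective $f\in\mathcal H$ has a unique maximizer $x^*$. This point is interior, and $H=-\nabla^2f(x^*)$ is positive definite.

The objective may have any number of other local maxima. By compactness,
$$c|x-x^*|^2\le f(x^*)-f(x)\le C|x-x^*|^2\qquad(x\in\mathcal X).\tag{1}$$

## 3 GP-BTS

### 3.1 Algorithm

Fix any $\beta>0$, and let $\mathcal F_{t-1}$ be generated by $g_1,\dots,g_{t-1}$. At iteration $t$, GP-BTS draws $g_t$ and selects $x_t$ according to
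$$g_t\mid\mathcal F_{t-1}\sim\mathcal{GP}(\mu_{t-Q-1},\beta k_{t-Q-1}),\qquad x_t\in\arg\max_{x\in\mathcal X}g_t(x).$$
This is the noiseless algorithm of Takeno and Iwazaki (2026), with maximization over $\mathcal X$ in place of a grid. A polynomially fine grid would itself limit the accuracy. No bound on $\|f\|_{\mathcal H}$ needs to be known.

### 3.2 Existing regret analysis

Takeno and Iwazaki (2026, Section 4.2) obtain $\mathbb E[r_T]=\widetilde O((Q/T)^{\min\{1,\nu/d\}})$ for $1\le Q\le T$. Their posterior variance bounds hold for every input sequence, including one in which all workers query the same point. To detect a gain from parallelism, we must use the distribution of the queries.

## 4 Analysis of the order of convergence

We track the posterior uncertainty of the gradient at the maximizer,
$$\epsilon_n=\sup_{h\in\mathcal B_n}|\nabla h(x^*)|.$$
A typical query $x_t$ lies at distance about $\epsilon_{t-Q-1}$ from $x^*$. The following lemma controls how fast $\epsilon_n$ shrinks.

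**Lemma 4.1.** Run GP-BTS under Assumption 2.1. Fix an integer $m$ with $2\le m<\nu$, let $N=\binom{m+d}{d}$, and let $q<\min\{m+1,\nu\}$. Almost surely, for all $n$ outside a set of density zero,
$$|\nabla h(x^*)^\top H^{-1}\nabla\tilde h(x^*)|\le\epsilon_n^{\,q}\qquad\text{for all }h\in\mathcal B_{n+Q+N},\ \tilde h\in\mathcal B_{n+N}.$$

The proof is in Appendix B.2.

**Idea of the proof.** Values at $N$ well-spread points determine a polynomial of degree $m$. The posterior may be very anisotropic, however, so the queries need not be well spread. We show instead that, in a local polynomial model, each query nearly maximizes the uncertainty left by *all* earlier queries, pending ones included, over the region that the sampler can reach. This holds because the sampled maximizer is approximately an analytic function of a Gaussian vector, and analytic functions are rarely far below their maximum. A triangular matrix argument, adapted from greedy reduced basis methods (Binev et al., 2011; Buffa et al., 2012), completes the proof.

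### 4.1 Order of GP-BTS

**Theorem 4.2.** Under Assumption 2.1, GP-BTS almost surely satisfies the following for every $Q\ge0$.

(i) For the SE kernel,
$$\ln\underline\rho\ge\max_{m\ge2}\frac{\ln((m+1)/2)}{Q+\binom{m+d}{d}}.$$
In particular, $\underline\kappa\ge c_d(Q/\ln Q)^{1/d}$ for $Q\ge2$, where $c_d>0$ depends only on $d$.

(ii) For the Matérn kernel, $\underline\rho\ge(\nu-1)^{1/(Q+C_0)}$, where $C_0$ depends only on $d$ and $\nu$.

The proof is in Appendix B.3. In both cases there is a $\rho>1$ such that $r_T\le\exp(-\rho^T)$ for all large $T$.

### 4.2 Limits for all algorithms

**Theorem 4.3.** Fix $B>0$ and any randomized algorithm with delay $Q$. There is an $f$ satisfying Assumption 2.1, with $\|f\|_{\mathcal H}\le B$, on which the following holds almost surely.

(i) For the SE kernel, $\overline\rho$ is at most the root $\lambda>1$ of $\lambda^Q(\lambda-1)=d$. Moreover, $\overline\kappa\le C_d(Q/\ln Q)^{1/d}$ for $Q\ge2$, where $C_d$ depends only on $d$.

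(ii) For the Matérn kernel, $\overline\kappa\le\nu-1$.

The proof is in Appendix B.4. Together, the two theorems show that the best order per round that can be guaranteed satisfies
$$\ln\kappa=\begin{cases}\dfrac{\ln Q-\ln\ln Q}{d}+O(1)&\text{for SE kernels},\\[2mm] \ln(\nu-1)-O(1/Q)&\text{for Matérn kernels},\end{cases}$$
and that GP-BTS attains both expansions. Coordinating the workers can improve only the error terms.

The condition $\nu>2$ is sharp. A rougher Matérn space contains every smoother one, so by (ii) no fixed order above one can be guaranteed when $\nu\le2$.

### 4.3 Exact order in one dimension

**Theorem 4.4.** Let $d=1$ and $w_j=\min\{1,(\nu-j)_+\}$. Under Assumption 2.1, GP-BTS almost surely has $\underline\rho=\overline\rho=\rho_*$, where $\rho_*>1$ solves
$$\sum_{j\ge1}w_j\,\rho_*^{-(Q+1+j)}=1.$$
For the SE kernel, this equation is $\rho_*^{Q+1}(\rho_*-1)=1$.

The proof is in Appendix B.5. The order does not depend on $f$, $\beta$ or the lengthscale.

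For the SE kernel, one worker has order $(1+\sqrt5)/2$, and 100 workers give a speedup of about $7.0$. By Theorem 4.3(i), no algorithm with delay $Q+1$ can guarantee a higher order per evaluation than GP-BTS has with delay $Q$. For Matérn-$5/2$, one worker has order about $1.19$, and the speedup stays below $2.32$ for any number of workers.

## 5 Conclusion and future work

At high accuracy, the gain from parallel exact evaluations is set by the smoothness of the kernel. Independent posterior samples capture nearly all of it.

**Discussion and future work.**

- **Finite budgets.** Our results assume exact arithmetic and exact maximization, and take $T\to\infty$ with $Q$ fixed. We do not bound the initial global search, during which the speedup may be much larger.
- **Exact orders for $d\ge2$.** The constants $c_d$ and $C_d$ do not match, and we do not know an analogue of Theorem 4.4.
- **Other maximizers.** Degenerate and boundary maximizers are not covered.

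## A Auxiliary lemmas

Constants $c,C$ do not depend on the iteration. "Large" means beyond an almost surely finite index. We fix a smooth function $\chi$ that is supported in the open unit ball and equals $1$ on the ball of radius $1/2$. Let $G(x)=e^{-|x|^2/(2\ell^2)}$, and let $\|P\|_1$ be the sum of the absolute coefficients of a polynomial $P$.

**Lemma A.1 (Standard kernel facts).**

(a) For the Matérn kernel, $\mathcal H$ is norm-equivalent to the Sobolev space $W^{\nu+d/2,2}(\mathcal X)$ (Kanagawa et al., 2018). Rescaling the Fourier transform gives, for $0<\omega\le1$,
$$\|\omega^\nu\phi((\cdot-z)/\omega)\|_{\mathcal H}\le C\|\phi\|_{W^{\nu+d/2,2}(\mathbb R^d)}.$$

(b) For the SE kernel and any choice of origin, the functions $\phi_\alpha=x^\alpha G/(\ell^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Hence $\|PG\|_{\mathcal H}\le e^{O(n\ln n)}\|P\|_1$ when $\deg P\le n$.

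(c) For both kernels and non-integer $s\in(2,\nu)$, the space $\mathcal H$ embeds continuously in the Hölder space $C^s$. Paths of $Z\sim\mathcal{GP}(0,k)$ lie in $C^s$ (Da Costa et al., 2023), and $\mathbb E\|Z\|_{C^s}<\infty$ by Fernique's theorem.

**Lemma A.2 (Brudnyi and Ganzburg, 1973).** Let $E$ be a subset of positive measure of a convex body $V\subset\mathbb R^D$. Every real polynomial $P$ of degree at most $K$ satisfies $\sup_V|P|\le(4D|V|/|E|)^K\sup_E|P|$.

**Lemma A.3.** Fix $D\ge1$ and $\lambda,\delta\in(0,1)$, and let $\mathbb B$ be the unit ball of $\mathbb R^D$. There are $L,\theta_0>0$ with the following property. Let $\Psi$ be holomorphic and bounded by $1$ on $\{z\in\mathbb C^D:|z|<L\}$, and real at real points. If $\theta:=\max_{\mathbb B}|\Psi|\le\theta_0$, then:

(a) the set $\{z\in\mathbb B:|\Psi(z)|<\theta^{1+\delta}\}$ has volume at most $\lambda|\mathbb B|$;

(b) if $D=1$, then $|\Psi'(0)|\le\theta^{1-\delta}$.

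*Proof.* We may assume $\theta>0$. Put $A=4D/\lambda$, $L=A^{4/\delta}$ and $K=\lfloor\delta\ln(1/\theta)/(2\ln A)\rfloor$. Then $A^K\le\theta^{-\delta/2}$ and $L^{-K-1}\le\theta^2$. By Cauchy's estimates on complex lines, the degree-$K$ Taylor polynomial $P$ of $\Psi$ satisfies $|\Psi-P|\le2\theta^2$ on $\mathbb B$.

If (a) fails, Lemma A.2 gives $\theta-2\theta^2\le A^K(\theta^{1+\delta}+2\theta^2)\le3\theta^{1+\delta/2}$, which is false for small $\theta$. For (b), Bernstein's inequality gives $|\Psi'(0)|=|P'(0)|\le K(\theta+2\theta^2)\le\theta^{1-\delta}$ for small $\theta$. ∎

## B Proofs

Except in Appendix B.4, we translate the domain so that $x^*=0$.

### B.1 Basic properties of GP-BTS

Fix a non-integer $s\in(2,\nu)$. Let $m=\lfloor s\rfloor$, $N=\binom{m+d}{d}$ and $e_t=g_t-f$. A prior sample is the sum of a centered posterior sample and an independent centered process. Jensen's inequality and Lemma A.1(c) therefore give
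$$\mathbb E[\|e_t\|_{C^s}\mid\mathcal F_{t-1}]\le C.\tag{2}$$

**Lemma B.1.** Almost surely, $\sup_{h\in\mathcal B_n}\|h\|_{C^m}\to0$ and $\mathbb E[\|e_t\|_{C^m}\mid\mathcal F_{t-1}]\to0$.

*Proof.* Fix $c>0$. Since $\sigma_n(x)\le C\min_{i\le n}|x-x_i|$, the queries with $\sigma_{t-Q-1}(x_t)\ge c$ in any residue class of $t$ modulo $Q+1$ are $(c/C)$-separated. There are thus finitely many such queries.

Suppose $\|\sigma_n\|_\infty\ge2c$, where $n=t-Q-1$. Choose $h\in V_n$ of unit norm with $\max h\ge2c$. Conditionally on $\mathcal F_{t-1}$, write $g_t=\sqrt\beta\,\xi h+\tilde g$, where $\xi$ is standard normal and independent of $\tilde g$. By (2), $\mathbb E\|\tilde g\|_\infty\le K$ for a constant $K$.

With probability bounded away from zero, both $\|\tilde g\|_\infty\le2K$ and $\sqrt\beta\,c\,\xi>4K$ hold. In that case $\sigma_n(x_t)\ge h(x_t)\ge\max h-c\ge c$. By the conditional Borel–Cantelli lemma, $\|\sigma_n\|_\infty\ge2c$ cannot hold for all $n$. Hence $\|\sigma_n\|_\infty\downarrow0$ almost surely.

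Now $|h|\le\sigma_n$ for $h\in\mathcal B_n$, and $\mathbb E[|e_t(x)|\mid\mathcal F_{t-1}]\le C\sigma_n(x)$. Compactness of the embedding $C^s\subset C^m$ gives $\|u\|_{C^m}\le\delta\|u\|_{C^s}+C_\delta\|u\|_{L^1}$ for every $\delta>0$. Both claims follow from this, (2) and Lemma A.1(c). ∎

**Lemma B.2.** Almost surely, no query equals $0$, every interior query differs from all earlier queries, and for large $n$,
$$\min_{i\le n}|x_i|\ge\omega_n:=n^{-4}\epsilon_{n-Q-1}>0.$$

*Proof.* For both kernels, $\mathcal H$ contains $PG$ for every polynomial $P$. So for every $y$, some element of $V_n$ has nonzero gradient at $y$. Thus $\epsilon_n>0$, and $\nabla g_t(y)\ne0$ almost surely for each $\mathcal F_{t-1}$-measurable $y$. Interior queries satisfy $\nabla g_t(x_t)=0$, which proves the first two claims.

An interior query also satisfies $|\nabla g_t(0)|\le C\|g_t\|_{C^2}|x_t|$. Some directional derivative of $g_t$ at $0$ has conditional standard deviation $\sqrt\beta\,\epsilon_{t-Q-1}$. Together with (2), this shows that the events $|\nabla g_t(0)|<t^{-2}\epsilon_{t-Q-1}$ and $C\|g_t\|_{C^2}>t^2$ have probability $O(t^{-2})$. Boundary queries stay away from $0$. Hence $|x_t|\ge\omega_t$ for large $t$ by Borel–Cantelli, and the last claim follows because $\omega_n\downarrow0$. ∎

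Let $Ju$ be the degree-$m$ Taylor polynomial of $u$ at $0$. We identify polynomials of degree at most $m$ with $\mathbb R^N$. The holomorphic implicit function theorem provides a bounded holomorphic map $X$ from a neighborhood of $0\in\mathbb C^N$ to $\mathbb C^d$, real at real points, such that
$$\nabla(Jf+u)(X(u))=0,\qquad X(0)=0,\qquad DX(0)u=H^{-1}\nabla u(0).\tag{3}$$

**Lemma B.3.** There is an $\eta>0$ with the following property. If $\|e\|_{C^m}\le\eta$ and $\|e\|_{C^s}\le R$, then the maximizer $x$ of $f+e$ is interior, and $\tilde x=X(Je)$ satisfies
$$|x|,|\tilde x|\le C|\nabla e(0)|,\qquad|x-\tilde x|\le C_R|\nabla e(0)|^{s-1}.$$

*Proof.* Choose an interior ball $U$ about $0$ on which the Hessians of $f$ and $Jf$ are at most $-2cI$. Let $g=f+e$. For small $\eta$, both $x$ and $\tilde x$ lie in $U$, and the Hessians of $g$ and $Jg$ are at most $-cI$ there.

Both $g$ and $Jg$ have gradient $\nabla e(0)$ at $0$, so strong concavity gives the first bound. It also gives $c|x-\tilde x|\le|\nabla Jg(x)|=|\nabla(Jg-g)(x)|\le C_R|x|^{s-1}$. ∎

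### B.2 Proof of Lemma 4.1

The sets $\mathcal E_n=J\mathcal B_n$ are nested, possibly degenerate ellipsoids. They shrink to $\{0\}$ by Lemma B.1. Fix $\delta\in(0,1)$ and $R\ge1$. For large $t$, define
$$\theta_t=\max\{|p(X(u))|:p\in\mathcal E_{t-1},\ u\in R\mathcal E_{t-Q-1}\}.$$
This sequence is nonincreasing and tends to $0$. Choose an $\mathcal F_{t-1}$-measurable $h_t\in\mathcal B_{t-1}$ such that $p_t=Jh_t$ attains the maximum. Call $t$ **regular** if
$$\|e_t\|_{C^m}\le\eta,\qquad\|e_t\|_{C^s}\le R,\qquad Je_t\in R\mathcal E_{t-Q-1},\qquad|p_t(X(Je_t))|\ge\theta_t^{1+\delta}.$$
The third condition gives $|\nabla e_t(0)|\le R\epsilon_{t-Q-1}$. By Lemma B.3, a regular query is interior and
$$|x_t|\le C_1\epsilon_{t-Q-1}.\tag{4}$$

**Lemma B.4.** For each $\delta$ there is an $R$ such that, almost surely, the irregular iterations have upper density at most $\delta$.

*Proof.* Let $n=t-Q-1$, and write the conditional covariance of $Je_t$ as $\beta S^2$ with $S\succeq0$. Then $\mathcal E_n=S\mathbb B$. Since $\mu_n-f\in\|f\|_{\mathcal H}\mathcal B_n$, the vector $Je_t$ has the conditional law of $Sz$, where $z\sim\mathcal N(z_0,\beta I)$ and $|z_0|\le\|f\|_{\mathcal H}$.

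By this and (2), we can choose $R$ so that the events $\|e_t\|_{C^s}>R$ and $|z|>R$ have total conditional probability at most $\delta/2$. The density of $z/R$ is bounded. We can therefore choose $\lambda$ so that $z/R$ falls in any set of volume $\lambda|\mathbb B|$ with probability at most $\delta/2$.

Because $S\to0$ and $p_t\to0$, Lemma A.3(a) applies for large $t$ to $\Psi(v)=p_t(X(RSv))$, whose maximum modulus on $\mathbb B$ is $\theta_t$. The last three conditions thus hold with conditional probability at least $1-\delta$. The first fails with conditional probability tending to $0$, by Lemma B.1. The strong law for bounded martingale differences completes the proof. ∎

*Proof of Lemma 4.1.* Choose $s$ with $\max\{m,q\}<s<\min\{m+1,\nu\}$. Let $n$ be large, put $t=n+Q+1$, and suppose that $t,\dots,t+N$ are all regular. This excludes a set of $n$ of upper density at most $(N+1)\delta$.

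For these iterations let $\tilde x_i=X(Je_i)$. By Lemma B.3,
$$|x_i|,|\tilde x_i|\le C\epsilon_n,\qquad|x_i-\tilde x_i|\le C\epsilon_n^{s-1}.$$
Consider the matrix $A_{ij}=p_j(\tilde x_i)$, for $t\le i,j\le t+N$. It is singular, because the $N+1$ polynomials $p_j$ lie in a space of dimension $N$. Its entries obey three bounds.

- On the diagonal, $|A_{jj}|\ge\theta_j^{1+\delta}$ by regularity.
- For $i\ge j$, we have $Je_i\in R\mathcal E_{j-Q-1}$, so $|A_{ij}|\le\theta_j$.
- For $i<j$, we have $h_j(x_i)=0$. Since $h_j\in\mathcal B_n$, also $|\nabla p_j|=O(\epsilon_n)$ within distance $O(\epsilon_n)$ of $0$. Therefore
$$|A_{ij}|\le|(p_j-h_j)(x_i)|+C\epsilon_n|x_i-\tilde x_i|\le C_2\epsilon_n^s.$$

Let $\theta=\theta_{t+N}$, the smallest of the $\theta_j$. If $\theta>C_2\epsilon_n^s$, divide column $j$ by $\theta_j$, so that all entries have modulus at most $1$. In the expansion of the vanishing determinant, every permutation other than the identity uses an entry with $i<j$. Hence $\theta^{\delta(N+1)}\le(N+1)!\,C_2\epsilon_n^s/\theta$. Whether or not $\theta>C_2\epsilon_n^s$, we conclude that
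$$\theta^{1+\delta(N+1)}\le C\epsilon_n^s.$$

Now take $h\in\mathcal B_{n+Q+N}$ and $\tilde h\in\mathcal B_{n+N}$, and set $\Psi(\tau)=(Jh)(X(\tau J\tilde h))$. By the definition of $\theta_{t+N}$, we have $|\Psi|\le\theta$ on $[-1,1]$. For large $n$, Lemma A.3(b) applies uniformly in $h$ and $\tilde h$. With (3), it gives
$$|\nabla h(0)^\top H^{-1}\nabla\tilde h(0)|=|\Psi'(0)|\le C\epsilon_n^{\,s(1-\delta)/(1+\delta(N+1))}.$$
For every sufficiently small $\delta$, the right side is eventually below $\epsilon_n^q$. The exceptional set has upper density at most $(N+1)\delta$ for all such $\delta$, so it has density zero. ∎

### B.3 Proof of Theorem 4.2

Let $a_n=\ln(1/\epsilon_n)$ and, for large $n$, let $b_n=\ln a_n$. Both are nondecreasing and tend to infinity. The sums in this subsection start at a large index.

For large $T$, the interval $[(1-2\delta)T,T]$ contains a regular $t$, and then $r_T\le C\epsilon_{t-Q-1}^2$ by (1) and (4). Conversely, $r_T\ge c\,\omega_T^2$ by (1) and Lemma B.2. Letting $\delta\to0$ gives
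$$\liminf_n\frac{b_n}{n}\le\ln\underline\rho\le\ln\overline\rho\le\limsup_n\frac{b_n}{n}.\tag{5}$$

Put $M=Q+N$ and $y_n=b_{n+M}-b_n\ge0$. Telescoping gives $\sum_{n\le T}y_n\le Mb_{T+M}$. Take $q>2$ and $\tilde h=h$ in Lemma 4.1. Outside a set of density zero,
$$a_{n+M}\ge\tfrac q2a_n-C.\tag{6}$$
Consequently,
$$\liminf_n\frac{b_n}{n}\ge\frac{\ln(q/2)}{Q+N}>0.\tag{7}$$

**SE kernel.** Letting $q\uparrow m+1$ in (7) proves the first claim. For $Q\ge2$, choose $m=\lceil(Q/\ln Q)^{1/d}\rceil\ge2$. Then $N\le(m+1)^d\le3^dQ/\ln Q$, so
$$\ln\underline\kappa\ge\Big(1-\frac{3^d}{\ln Q}\Big)\ln\frac{m+1}{2}\ge\frac1d\ln\frac{Q}{\ln Q}-O_d(1).$$

**Matérn kernel.** Take $m=\lceil\nu\rceil-1$. By Lemmas A.1(a) and B.2, for large $n$ and every unit vector $v$, the function
$$x\mapsto c\,\omega_n^{\nu-1}(v^\top x)\,\chi(x/\omega_n)\quad\text{belongs to }\mathcal B_n.\tag{8}$$
Use these functions, with index $n+N$, as $\tilde h$ in Lemma 4.1. Outside a set of density zero,
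$$a_{n+M}\ge qa_n-(\nu-1)a_{n+N-Q-1}-O(\ln n).\tag{9}$$
By (7), the last term is $o(a_n)$. Define
$$z_n=b_n-b_{n+N-Q-1},\qquad\psi(z)=\ln\max\{\nu/2,\ \nu-(\nu-1)e^{-z}\}.$$
Fix $\delta>0$ and take $q$ close to $\nu$. Then (6) and (9) give $y_n\ge\psi(z_n)-\delta$ outside a set of density zero.

Let $z^*=\ln(\nu-1)$, so that $\psi(z^*)=z^*$. The function $\psi$ equals $\ln(\nu/2)$ up to the point $z^*-\ln(\nu/2)$, and is increasing and concave afterwards. Comparing $\psi$ with its chord between that point and $z^*$ gives, for all real $z$,
$$(z^*-\psi(z))_+\le\alpha\,(z^*-z)_+,\qquad\alpha=\frac{\ln(2(\nu-1)/\nu)}{\ln(\nu/2)}.$$
Here $0<\alpha<1$, because $\nu>2$ and $4(\nu-1)<\nu^2$.

Let $\Gamma_n=(z^*-y_n)_+\in[0,z^*]$. Since $z_n=y_{n-M}-(b_{n-M+2N-1}-b_{n-M})$, outside a set of density zero we have
$$\Gamma_n\le\alpha\Gamma_{n-M}+\alpha(b_{n-M+2N-1}-b_{n-M})+\delta.$$
Summing over $n$ gives
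$$(1-\alpha)\sum_{n\le T}\Gamma_n\le\alpha(2N-1)b_{T+M}+\delta T+o(T).$$
Also $z^*\le y_n+\Gamma_n$, so $z^*T\le Mb_{T+M}+\sum_{n\le T}\Gamma_n+O(1)$. Combining the two inequalities and letting $\delta\to0$ yields
$$\liminf_n\frac{b_n}{n}\ge\frac{\ln(\nu-1)}{Q+C_0},\qquad C_0=N+\frac{\alpha(2N-1)}{1-\alpha}.$$
The claim follows from (5). ∎

### B.4 Proof of Theorem 4.3

In each case we draw the objective independently of the algorithm's seed and prove the bound almost surely. Fubini's theorem then supplies a fixed $f$.

**SE kernel.** Let $W=\sum_\alpha2^{-|\alpha|}\xi_\alpha\phi_\alpha$, with independent standard normal $\xi_\alpha$. This is a Gaussian element of $\mathcal H$ with full support. The norm bound in Lemma A.1(b) also holds for its Cameron–Martin norm.

The event $\Omega=\{\|W-BG/2\|_{\mathcal H}\le\eta\}$ has positive probability. For small $\eta$, on $\Omega$ the function $W$ satisfies Assumption 2.1 and $\|W\|_{\mathcal H}\le B$. We run the algorithm on $W$ and prove the bounds almost surely on $\Omega$.

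*Step 1: polynomials vanishing at the queries.* Choose integers $1\le\Delta\le Q+1$ and $m\ge1$ with $\binom{m+d}{d}>\Delta$, and let $L=\lfloor(Q+1)/\Delta\rfloor$. Split the queries into consecutive blocks of length $\Delta$. Measurably choose a polynomial $p_j$ of degree at most $m$ that vanishes on block $j$ and has $\|p_j\|_1=1$. Put $P_j=p_1\cdots p_j$, with $P_j=1$ for $j\le0$.

Let $\mathcal G_j$ be generated by the seed and the observations in the first $(j-L)_+$ blocks. Because of the delay, both $p_j$ and $P:=P_{j-L}$ are $\mathcal G_j$-measurable.

*Step 2: a density bound of Kac–Rice type.* Given $\mathcal G_j$, the process $W$ is Gaussian. Its Cameron–Martin space is the subspace of the original one that vanishes at the observed points. For $x\in\mathcal X$ and a unit vector $v$, this subspace contains $y\mapsto v^\top(y-x)P(y)G(y)$. That function has norm $e^{O(j\ln j)}$ and gradient $P(x)G(x)v$ at $x$. Therefore
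$$\operatorname{Cov}(\nabla W(x)\mid\mathcal G_j)\succeq(P(x)/K_j)^2I,\qquad K_j=e^{O(j\ln j)}.$$
On $\Omega$ the Hessian of $W$ is bounded and $\nabla W(x^*)=0$. Hence, for every $r>0$,
$$\Pr(\Omega,\ |x^*-x|\le r\mid\mathcal G_j)\le\Pr(|\nabla W(x)|\le Cr\mid\mathcal G_j)\le C(rK_j/|P(x)|)^d.$$
So on $\{P\ne0\}$, the measure $\Pr(\Omega,\ x^*\in\cdot\mid\mathcal G_j)$ has density at most $C(K_j/|P|)^d$.

*Step 3: a recursion.* Lemma A.2 gives $|\{x\in\mathcal X:|p_j(x)|\le u\}|\le Cu^{1/m}$. Thus $\int_{\mathcal X}|p_j|^{-1/m'}\le C$ for any fixed $m'>m$, and Step 2 yields
$$\mathbb E\Big[|P_{j-L}(x^*)|^d\,|p_j(x^*)|^{-1/m'};\ \Omega,\ P_{j-L}(x^*)\ne0\Big]\le CK_j^d.$$
By induction, $A_j:=\ln(1/|P_j(x^*)|)$ is finite almost surely on $\Omega$. It is nonnegative and nondecreasing, since $|p_j|\le1$ on $\mathcal X$. Markov's inequality and Borel–Cantelli give, for large $j$,
$$A_j\le A_{j-1}+dm'A_{j-L}+O(j\ln j).$$
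Letting $m'\downarrow m$, we obtain $\limsup_jA_j^{1/j}\le\lambda$, where $\lambda>1$ solves $\lambda^{L-1}(\lambda-1)=dm$.

The $p_j$ are uniformly Lipschitz. So each query in block $j$ satisfies $|x_t-x^*|\ge c|p_j(x^*)|\ge ce^{-A_j}$. By (1), $\overline\rho\le\lambda^{1/\Delta}$.

*Step 4: choice of blocks.* Taking $\Delta=m=1$ proves the first claim. For $Q\ge2$, take $\Delta=\lceil Q/\ln Q\rceil$ and $m=d\lceil\Delta^{1/d}\rceil$, so that $\binom{m+d}{d}\ge(1+m/d)^d>\Delta$. As $Q\to\infty$, we have $L\sim\ln Q$ and $\ln(dm)\sim(\ln Q)/d$. Hence $\lambda\to e^{1/d}$, and
$$\overline\kappa\le\lambda^{L+1}=\frac{dm\,\lambda^2}{\lambda-1}\le C_d(Q/\ln Q)^{1/d}.$$

**Matérn kernel.** We hide a chain of random perturbations that can be uncovered only one per round, in the spirit of Nemirovski (1994).

Fix a small $\zeta_1>0$ and let $\zeta_{j+1}=\zeta_j^{\nu-1}j^{-5}$, so that $\ln(1/\zeta_j)=O((\nu-1)^j)$. Draw independent vectors $v_j$, uniform in the centered balls of radius $\zeta_j^{\nu-1}j^{-2}$. Put $z_1=0$ and $z_{j+1}=z_j+v_j$. Let $U_j$ be the open ball with center $z_j$ and radius $\zeta_j$. Define
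$$f_0(x)=-\tfrac12|x|^2,\qquad f_j(x)=f_{j-1}(x)+v_j^\top(x-z_j)\,\chi\big((x-z_j)/\zeta_j\big).$$

For small $\zeta_1$, the ball $U_{j+1}$ lies within distance $\zeta_j/2$ of $z_j$. By induction, $f_j(x)=\text{const}-\frac12|x-z_{j+1}|^2$ on $U_{j+1}$. The $j$-th increment has $\mathcal H$-norm $O(j^{-2})$ by Lemma A.1(a), and $C^2$-norm $O(\zeta_j^{\nu-2}j^{-2})$.

So for small $\zeta_1$, the limit $f=\lim f_j$ has bounded $\mathcal H$-norm, Hessian at most $-I/2$, and interior maximizer $\lim z_j$. Multiply all these functions by one deterministic constant to ensure $\|f\|_{\mathcal H}\le B$. Outside $U_j$, we have $f=f_{j-1}$ and the regret is at least $c\zeta_j^2$.

Run the algorithm on $f_{j-1}$ with the same seed. These queries and $z_j$ are jointly independent of $v_j$. So the probability that one of the first $j(Q+1)$ queries lies in $U_{j+1}$ is at most $j(Q+1)j^{-3d}$. By Borel–Cantelli, there is almost surely a $j_0\ge1$ such that this happens for no $j\ge j_0$.

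Let $\tau_j$ be the first time that the run on $f$ enters $U_j$. The runs on $f$ and $f_{j-1}$ make the same queries through time $\tau_j+Q$. Therefore
$$\tau_{j+1}>\min\{\tau_j+Q,\ j(Q+1)\}\qquad(j\ge j_0).$$
By induction, $\tau_j>(j-j_0)(Q+1)$. Hence $r_{j(Q+1)}\ge c\zeta_{j+j_0}^2$ for all $j\ge1$, and $\overline\kappa\le\nu-1$. ∎

### B.5 Proof of Theorem 4.4

The root $\rho_*$ exists because $\sum_jw_j=\nu-1>1$. By (5), it suffices to prove $b_n/n\to\ln\rho_*$.

Given $s$ and $m=\lfloor s\rfloor$, call $n$ *good* if the iterations $n-m,\dots,n$ are regular. By Lemma B.4, the other indices have upper density at most $(m+1)\delta$.

**Lower bound on the order.** Fix $1<\rho<\rho_*$ and put $\tilde w_j=\min\{1,(s-j)_+\}$. Choose $s<\nu$ large enough that $\sum_j\tilde w_j\rho^{-(Q+1+j)}>1$.

Let $n$ be large and good, and let $h\in\mathcal B_n$. For $1\le j\le m$, let $I_j$ be the closed interval of radius $C_1\epsilon_{n-Q-1-j}$ about $0$. By (4) and Lemma B.2, it contains the $j+1$ distinct zeros $x_{n-j},\dots,x_n$ of $h$. By Rolle's theorem, $h^{(j)}$ has a zero in $I_j$. Consequently,
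$$\sup_{I_j}|h^{(j)}|\le|I_j|\sup_{I_{j+1}}|h^{(j+1)}|\quad(j<m),\qquad\sup_{I_m}|h^{(m)}|\le C|I_m|^{s-m}.$$
Chaining these bounds gives
$$a_n\ge\sum_{j=1}^m\tilde w_j\,a_{n-Q-1-j}-C.$$

Let $u_n=\min_{n-Q-m\le i\le n}a_i\rho^{-i}$. Since $a_n\to\infty$, the last display gives $u_n\ge u_{n-1}$ for large good $n$. For every large $n$, monotonicity of $a_n$ gives $u_n\ge u_{n-1}/\rho$. Thus $\liminf b_n/n\ge(1-(m+1)\delta)\ln\rho$. Now let $\delta\to0$ and then $\rho\uparrow\rho_*$.

**Upper bound on the order.** For the Matérn kernel, choose $s$ so that $m=\lceil\nu\rceil-1$. For the SE kernel, any $s$ will do. For large $n$, define the $\mathcal F_{n-1}$-measurable function
$$\varphi_n(x)=\begin{cases}G(x)\prod_{i<n}(x-x_i)&\text{(SE)},\\[1mm] \omega_{n-m}^{\nu-m}\,\chi(x/\omega_{n-m})\prod_{j=1}^{m-1}(x-x_{n-j})&\text{(Matérn)}.\end{cases}$$
By Lemma B.2, $\varphi_n\in V_{n-1}$ and
$$\ln\frac1{|\varphi_n(0)|}\le\sum_{j=1}^{n-1}w_j\,a_{n-Q-1-j}+O(n\ln n).$$

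Let $h(x)=(x-x_n)\varphi_n(x)\in V_n$. For good $n$, Lemma A.1 gives $\|h\|_{\mathcal H}\le e^{O(n\ln n)}$. In the Matérn case this uses $|x_{n-j}|\le Cn^4\omega_{n-m}$ for $0\le j<m$, which follows from (4).

We have $h'(0)=\varphi_n(0)(1-x_n/v)$, where $v=\varphi_n(0)/\varphi_n'(0)$ is $\mathcal F_{n-1}$-measurable and possibly infinite. We show that $|1-x_n/v|\ge cn^{-2}$ for large good $n$. Write $\epsilon=\epsilon_{n-Q-1}$.

- If $|v|\ge2C_1\epsilon$, then $|1-x_n/v|\ge1/2$ by (4).
- If $|v|<2C_1\epsilon$, then by Lemma B.1 the conditional standard deviation of $g_n'(v)$ is at least $\sqrt\beta(\epsilon-o(1)|v|)\ge\sqrt\beta\,\epsilon/2$. By Borel–Cantelli, $|g_n'(v)|\ge\epsilon n^{-2}$ for all large such $n$. For good $n$, we have $g_n'(x_n)=0$ and $|g_n''|\le C$. Hence $|x_n-v|\ge c\epsilon n^{-2}$, as required.

For large good $n$, it follows that
$$a_n\le\sum_{j=1}^{n-1}w_j\,a_{n-Q-1-j}+O(n\ln n).\tag{10}$$
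For an arbitrary large $n$, use instead the test function $x\varphi_{n+1}(x)$ for the SE kernel, and (8) for the Matérn kernel. This gives
$$a_n\le C_\nu\sum_{0\le i<n}(a_i)_++O(n\ln n),\tag{11}$$
where $C_\nu$ depends only on $\nu$.

Fix $\rho>\rho_*$ and let $\bar u_n=\max\{1,\max_{0\le i\le n}a_i\rho^{-i}\}$. Since $\sum_jw_j\rho^{-(Q+1+j)}<1$, inequality (10) gives $\bar u_n=\bar u_{n-1}$ for large good $n$. For every large $n$, (11) gives $\bar u_n\le C_3\bar u_{n-1}$, where $C_3$ depends only on $\nu$ and $\rho$. Therefore
$$\limsup_n\frac{b_n}{n}\le\ln\rho+(m+1)\delta\ln C_3.$$
Letting $\delta\to0$ and then $\rho\downarrow\rho_*$ completes the proof. ∎
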